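# Which policy does tail extrapolation select? A cube-root law for best-of-$N$ post-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-Extrapolated Advantage (TEA) trains a language model for best-of-$N$ deployment from $m\ll N$ rollouts. It rewards the mean and standard deviation of the upper reward tail, a rule justified when that tail is Gaussian. We ask whether the tail stays Gaussian under this training, and answer the question for a Gaussian reference reward and an unrestricted policy class. Above an explicit threshold in $N$, the surrogate objective has no maximizer, and all maximizing sequences converge to one exponential-tailed law that does not depend on $N$. The $m$-rollout algorithm does have stationary policies. Every one of them consists asymptotically of the same law and a small spike at height $\Theta((m\log N)^{1/3})$, whose position and mass we determine with sharp constants. The resulting best-of-$N$ objective is $\Theta((m\log N)^{1/3})$, whereas best-of-$m$ training without extrapolation attains $\Omega(m)$. The rollout budget is not the obstacle: with three rollouts, quadratic extrapolation of the scaling curve attains at least two thirds of the optimal value as $N\to\infty$.

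## 1 Introduction

A model deployed with best-of-$N$ sampling is judged by the largest of $N$ rewards, although training may afford only $m\ll N$ rollouts per prompt. Li, Qian and Mou [1] bridge this gap with a scaling law [2]. If the upper reward tail is Gaussian, the best-of-$N$ value is, up to an exponentially small error, the tail mean plus a known multiple of the tail standard deviation. Their estimator, TEA, approximates the gradient of this surrogate from $m$ rollouts and performs well in experiments.

Their analysis assumes a Gaussian tail for every policy in the model class. For an expressive model, however, the shape of the tail is an outcome of training. This raises the question:

> *If only the reference policy is assumed to have Gaussian rewards, at which policies does TEA come to rest, and how good are they for best-of-$N$?*

The obvious guess is another Gaussian tail, because the TEA advantage is quadratic on the tail and a quadratic tilt preserves Gaussian shape. We show that the tilt instead settles where it cancels the Gaussian curvature exactly. Our contributions are as follows.

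- **The surrogate saturates** (Theorem 1). Beyond an explicit threshold, raising $N$ leaves the limiting policy unchanged. The extra variance demanded by the surrogate escapes to infinity, where it costs KL divergence and earns no reward.
- **Finite-rollout TEA obeys a cube-root law** (Theorem 2, the main result). A large reward inflates the empirical scale that normalizes its own advantage. This stops the escape at height $\Theta((m\log N)^{1/3})$. The theorem covers all stationary policies of the raw estimator. For moderate KL coefficients it also covers the stabilized estimator, which the experiments of [1] use but their theory does not treat.
- **Pessimistic extrapolation avoids the loss** (Theorem 3). Polynomial extrapolation of even degree never overestimates the best-of-$N$ value. Its stationary policies attain any prescribed fraction of the optimum short of one, using a number of rollouts independent of $N$.

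The table gives the resulting values of the best-of-$N$ objective with KL coefficient $\beta$.

| Training signal | Value attained |
|---|---|
| Exact maximization of the tail surrogate | $O(\log N)$, negative for small $\beta$ |
| TEA with $m$ rollouts | $\Theta((m\log N)^{1/3})$ |
| Best-of-$m$, no extrapolation | at least $(1-o(1))\,m/(4\beta)$ |
| Quadratic extrapolation, three rollouts | at least $(2/3-o(1))\,N/(4\beta)$ |
| Optimum | $(1+o(1))\,N/(4\beta)$ |

Related work is discussed in Appendix A.

## 2 Problem setup and stationary policies

### 2.1 Reward distribution and objectives

Fix a prompt, a tail fraction $\alpha\in(0,1/2)$ and $\beta>0$, and write $b=\alpha\beta$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Assumption 1.** Under $\pi_{\rm ref}$ the reward $R$ has density $\phi$. The policy class is unrestricted.

Other Gaussian references reduce to this one by an affine change of reward units. Among policies with reward density $p$, the closest to $\pi_{\rm ref}$ is $\pi_{\rm ref}\cdot(p/\phi)(R)$, at divergence $\mathrm{KL}(p\|\phi)$. We therefore work with densities $p$ of finite divergence.

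Let $V_n(p)$ be the expected maximum of $n$ independent draws from $p$. Let $\mu_\alpha(p)$ and $\sigma_\alpha(p)$ be the mean and standard deviation of its upper $\alpha$-tail. The true objective and the surrogate of [1] are
$$J(p)=V_N(p)-\beta\,\mathrm{KL}(p\|\phi),\qquad \widehat J(p)=\mu_\alpha(p)+c\,\sigma_\alpha(p)-\beta\,\mathrm{KL}(p\|\phi),$$
where $c=(V_N(\phi)-\mu_\alpha(\phi))/\sigma_\alpha(\phi)$. With $\delta_\alpha=\sigma_\alpha(\phi)^2<1$, we have $c^2\sim 2\delta_\alpha^{-1}\log N$.

*Remark 1.* The assumptions of [1] cannot be used to study our question. Along a smooth parameter path, a bounded score keeps likelihood ratios bounded above and below. Two Gaussian densities with such a ratio on a half-line coincide. Assumptions 1 and 2 of [1], taken together, therefore prevent the tail from moving.

### 2.2 Finite-rollout advantages

Given rewards $R_1,\dots,R_m$, let $q=\lceil\alpha m\rceil$. Let $\hat r$, $\hat\mu$ and $\hat\sigma$ be the minimum, mean and standard deviation of the top $q$ rewards, with $\hat\sigma$ clipped below at a fixed $\varepsilon>0$. The raw and stabilized TEA advantages of [1] are
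$$A_i^{\rm raw}=\frac{(R_i-\hat r)_+}{\alpha}\Big(1+c\,\frac{R_i+\hat r-2\hat\mu}{2\hat\sigma}\Big),\qquad A_i^{\rm stab}=(A_i^{\rm raw})_+-\frac1m\sum_{j=1}^m(A_j^{\rm raw})_+ .$$

For a permutation-equivariant advantage rule, put $a_p(u)=\mathbb E[A_1\mid R_1=u]$, the other rewards being independent draws from $p$. Perturb a policy $\pi$ to $\pi_\theta\propto\pi e^{\theta f}$ with $f$ bounded. The expected KL-regularized update of $\theta$ at zero is
$$\operatorname{Cov}_\pi\big(f,\ a_p(R)-\beta\log(\pi/\pi_{\rm ref})\big).$$
For a policy of full support, this vanishes for all $f$ exactly when $\pi\propto\pi_{\rm ref}\,e^{a_p(R)/\beta}$. We accordingly call $p$ **stationary** if
$$p(u)\propto\phi(u)\exp(a_p(u)/\beta).\tag{1}$$

**Lemma 1.** *Suppose $A_1$ grows at most linearly in the rewards and is $\Lambda$-Lipschitz in $R_1$. Then a stationary density exists, and every stationary density satisfies $V_N(p)\le V_N(\phi)+\Lambda/\beta$.*

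The proof is in Appendix B. The lemma applies to every rule studied below.

## 3 Policies selected by tail extrapolation

### 3.1 The population surrogate

The function $\ell(r)=(1-\alpha)\phi(r)/(\alpha\Phi(r))$ decreases from $\infty$ to $0$. Hence a unique pair $(r_\star,k)$ satisfies
$$k=\ell(r_\star),\qquad r_\star+\frac1k=k+\frac1b.\tag{2}$$
Define the continuous density
$$p_\star(u)=\begin{cases}(1-\alpha)\phi(u)/\Phi(r_\star),&u\le r_\star,\\ \alpha k\,e^{-k(u-r_\star)},&u>r_\star.\end{cases}$$
It depends only on $(\alpha,\beta)$.

Let $r_0$ solve $\ell(r_0)=r_0$, and set $\beta_0=r_0/\alpha$. By (2), $\beta\le\beta_0$ is equivalent to $r_\star\ge k$, and hence to $k\ge b$. For the default $\alpha=1/4$ of [1], $\beta_0\approx3.7$ in units of the reference standard deviation.

**Theorem 1.** *Suppose $c>b/k$. Then $\widehat J$ is bounded above and has no maximizer. Every maximizing sequence $p_j$ converges to $p_\star$ in total variation, and*
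$$\sigma_\alpha(p_j)\to\frac cb,\qquad J(p_j)\to J(p_\star)-\frac b2\Big(\frac{c^2}{b^2}-\frac1{k^2}\Big).$$

The proof is in Appendix B. When $\beta\le\beta_0$, the hypothesis holds whenever $c>1$, which for $\alpha=1/4$ means $N\ge16$. All these target budgets select the same limiting policy.

Since $V_N(p_\star)=k^{-1}\log N+O(1)$, the limit of $J(p_j)$ equals
$$\big(k^{-1}-(b\delta_\alpha)^{-1}+o(1)\big)\log N\qquad(N\to\infty).$$
For $\beta\le\beta_0$ this is eventually negative, so maximizing the surrogate is worse than keeping the reference policy.

### 3.2 The cube-root law

We now fix $(\alpha,\beta,\varepsilon)$ and let
$$m\to\infty,\qquad N\ge m,\qquad \log N=o(m^{1/5}).\tag{3}$$
This includes every polynomial mismatch between the two budgets. Define a height and a mass by
$$t=\Big(\frac{2k\,mc^2}{\alpha\beta^2}\Big)^{1/3},\qquad \omega=\frac{t}{2km}.\tag{4}$$

**Theorem 2.** *Consider raw TEA with any $\beta>0$, or stabilized TEA with $\beta\le\beta_0$. In the regime (3), stationary densities exist. Every sequence of them satisfies the following, where $U\sim p$.*

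1. *(Bulk.) $p\to p_\star$ in total variation.*
2. *(Spike.) For each fixed $\eta\in(0,1)$, $\ \mathbb P(|U/t-1|\le\eta)\sim\omega$. For each fixed $y>0$,*
$$t^{-1}\log p(yt)\to-\tfrac k2\,y\,(y-1)^2(y+2).$$
3. *(Scaling curve.) If $\log n=o(t)$, then $V_n(p)=t\,(1-e^{-n\omega}+o(1))$.*
4. *(Value.)*
$$J(p)\sim V_N(p)\sim\Big(\frac{4k\,m\log N}{\alpha\beta^2\delta_\alpha}\Big)^{1/3}.$$

The proof is in Appendix C. Its central step shows that, for large $u$,
$$\log p(u)\approx\tfrac12(\kappa_0-1)u^2-ku-\frac{k}{2t^3}u^4,$$
where $\kappa_0$ is the curvature of the tilt. The quartic term is the effect of a sample on its own normalizer $\hat\sigma$. The fixed-point equation forces this polynomial to touch zero at a positive point, and that point is $t$.

By part 3, the scaling curve flattens at budget $1/\omega\asymp m^{2/3}(\log N)^{-1/3}$. This budget is smaller than the training budget, and it decreases as the target $N$ grows. Comparing the two theorems also shows that the finite-rollout bias is useful: it lifts the value from $O(\log N)$ to order $t$.

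*Remark 2.* A cruder bound holds for all $m$ and $\beta$. If $c\ge2$, both TEA rules are $C_\alpha c\sqrt m$-Lipschitz by (12) below. Lemma 1 then gives $J(p)\le V_N(\phi)+C_\alpha c\sqrt m/\beta$. For fixed $\beta$, this is $o(m)$ whenever $\log N=o(m)$.

## 4 Pessimistic extrapolation

Fix an even integer $\nu$ with $0\le\nu<m\le N$. Interpolate the curve $n\mapsto V_n(p)$ at $n=m-\nu,\dots,m$ by a polynomial of degree at most $\nu$, and evaluate it at $N$. The result is
$$L_\nu(p)=\sum_{j=m-\nu}^m\lambda_jV_j(p),$$
with Lagrange weights $\lambda_j$ that do not depend on $p$. For $\nu=0$ this is the best-of-$m$ objective. For $\nu=2$ and $m=3$,
$$L_2=V_1+(N-1)(V_2-V_1)+\tbinom{N-1}2(V_3-2V_2+V_1).$$

Let $\widehat V_j$ average the maximum reward over all $j$-element subsets of the group. The advantage $A_i=m\sum_j\lambda_j\widehat V_j$ gives an unbiased gradient of $L_\nu$. Subtracting a baseline independent of $R_i$ does not change its stationary densities.

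Put $P_n(x)=\sum_{i=0}^n(-x)^i/i!$ and $\theta_\nu=2\int_0^\infty (P_{\nu-1}(x))_+^2\,dx$.

**Theorem 3.** *For every integrable reward law, $L_\nu\le V_N$. Under Assumption 1, with $\beta$ and $\nu$ fixed, every stationary density of this rule satisfies*
$$J(p)\ge\frac m{4\beta}-O(\log m)\quad(\nu=0,\ m\ge2),$$
$$J(p)\ge(\theta_\nu-o(1))\frac N{4\beta}\quad(\nu\ge2,\ N/m\to\infty).$$
*Moreover, $\theta_2=2/3$, $\theta_\nu\to1$ as $\nu\to\infty$, and $\sup_pJ(p)\sim N/(4\beta)$.*

The proof is in Appendix D. At the reference policy, the tail surrogate predicts $V_N$ exactly, while the three-rollout $L_2$ errs by order $N^2$. Nevertheless $L_2$ selects much better policies. The proof uses its one-sided error: a large value of $L_2$ certifies a large value of $V_N$.

## 5 Discussion

An extrapolation formula that is exact at the reference policy can select a poor policy, because training changes the tail on which the formula relies. Our results concern stationary points of an unrestricted policy class with unbounded rewards, and Theorem 2 is asymptotic. They do not contradict the gains reported in [1] after 450 steps with $m\le64$. Three questions remain open.

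- We do not prove that training converges, or determine when the spike appears.
- Prefix-TEA [1] combines estimators with signed weights, which cancel the leading quartic term. Theorem 2 does not cover it.
- For $\nu\ge2$ the weights $\lambda_j$ grow polynomially in $N$, so the gradients can be very noisy. Theorem 3 is not a sample-complexity guarantee. The best stationary value under a variance constraint is unknown.

## References

[1] M. Li, J. Qian, W. Mou. What should post-training optimize? A test-time scaling law perspective. arXiv:2605.10716, 2026.

[2] M. Li, J. Qian, W. Mou. Predicting and improving test-time scaling laws via reward tail-guided search. arXiv:2602.01485, 2026.

[3] Y. Tang, K. Zheng, G. Synnaeve, R. Munos. Optimizing language models for inference time objectives using reinforcement learning. arXiv:2503.19595, 2025.

[4] C. Walder, D. Karkhanis. Pass@k policy optimization: Solving harder reinforcement learning problems. arXiv:2505.15201, 2025.

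[5] P. Parmas et al. OrderGrad: Optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096, 2026.

[6] S. Matrenok, N. Menet, N. Flammarion, A. Krause. Controlling sharpening in LLM post-training. arXiv:2611.03146, 2026.

[7] I. J. Good, G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.

[8] M. Vojnovic, S.-Y. Yun. What is the alignment objective of GRPO? arXiv:2502.18548, 2025.

[9] T. Kwa, D. Thomas, A. Garriga-Alonso. Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. arXiv:2407.14503, 2024.

[10] D. C. Dowson, A. Wragg. Maximum-entropy distributions having prescribed first and second moments. *IEEE Trans. Inform. Theory* 19, 1973.

[11] J. del Castillo. The singly truncated normal distribution: A non-steep exponential family. *Ann. Inst. Statist. Math.* 46, 1994.

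[12] J. Szavits-Nossan, M. R. Evans, S. N. Majumdar. Condensation transition in joint large deviations of linear statistics. arXiv:1406.3573, 2014.

[13] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* 4, 2003.

## A Additional related work

**Test-time-aware post-training.** TEA and its estimation-error bounds are due to [1]. Unbiased gradients for expected maxima appear in [3, 4], and for general combinations of order statistics in [5]. The estimator in Section 4 belongs to that family; our contribution there is the choice of weights and the guarantee for $N\gg m$. The inequality behind it is Bonferroni's, and the alternating series is of the type used by Good and Toulmin [7].

Matrenok et al. [6] characterize the optimal KL-regularized max@$k$ policy. They recover it by a reward transformation that needs one online rollout and an estimate of each prompt's reference reward distribution. The rules studied here see only the current group.

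**Stationary policies and overoptimization.** We follow Vojnovic and Yun [8] in studying a group advantage through its stationary policies. Kwa et al. [9] show that KL regularization can fail for heavy-tailed proxy rewards, through vanishing mass placed far in the tail. In our setting the reward is Gaussian and correctly specified, and the exploitable proxy is the scaling law.

**Condensation.** On a half-line, the maximum-entropy problem with prescribed mean and variance has no solution when the coefficient of variation exceeds one [10, 11]. Theorem 1 rests on this classical phenomenon, with the threshold and both moments now optimized as well. For $m$ variables conditioned on their sum and sum of squares, the excess variance is carried by one variable of size $\sqrt m$ [12]. Theorem 2 exhibits a different mechanism: up to logarithms, about $m^{1/3}$ samples of size $m^{1/3}$ share the excess.

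## B Proofs for the setup and the population surrogate

**Proof of Lemma 1.** The $\Lambda$-Lipschitz functions $f$ with $f(0)=0$ form a convex set that is compact for locally uniform convergence. Let $p_f\propto\phi e^{f/\beta}$. The map $f\mapsto a_{p_f}-a_{p_f}(0)$ preserves this set. It is continuous, because $p_f$ is continuous in total variation and $|A_1(u,\cdot)-A_1(0,\cdot)|\le\Lambda|u|$. The Schauder–Tychonoff theorem gives a fixed point, which solves (1).

For any solution, $p(u)/\phi(u-\Lambda/\beta)$ is nonincreasing. Hence $p$ is stochastically dominated by $\mathcal N(\Lambda/\beta,1)$. ∎

**Proof of Theorem 1.** Given $p$, let $r$ be an upper $\alpha$-quantile and put $d=\mu_\alpha(p)-r>0$. Let $p_{r,d}$ equal $(1-\alpha)\phi/\Phi(r)$ below $r$ and $(\alpha/d)e^{-(u-r)/d}$ above $r$. Integrating $\log(p_{r,d}/\phi)$ against $p$ gives
$$\mathrm{KL}(p\|\phi)=\mathrm{KL}(p\|p_{r,d})-(1-\alpha)\log\Phi(r)-\alpha\log d+\tfrac\alpha2\big((r+d)^2+\sigma_\alpha(p)^2\big)+C_\alpha,\tag{5}$$
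where $C_\alpha$ does not depend on $p$. Therefore
$$\widehat J(p)=\frac{c^2}{2b}+\Psi(r,d)-\frac b2\Big(\sigma_\alpha(p)-\frac cb\Big)^2-\beta\,\mathrm{KL}(p\|p_{r,d}),\tag{6}$$
where
$$\Psi(r,d)=r+d-\tfrac b2(r+d)^2+b\log d+\beta(1-\alpha)\log\Phi(r)-\beta C_\alpha.$$
The function $\Psi$ is strictly concave, and by (2) its gradient vanishes at $(r_\star,1/k)$. Thus $\widehat J\le c^2/(2b)+\Psi(r_\star,1/k)$. Equality requires both $p=p_\star$ and $\sigma_\alpha(p)=c/b$. This is impossible, since $\sigma_\alpha(p_\star)=1/k<c/b$.

To approach the bound, replace a fraction $(c^2/b^2-k^{-2})/j^2$ of the tail of $p_\star$ by the uniform law on $[j,j+1]$. As $j\to\infty$, we have $r=r_\star$, $d\to1/k$ and $\sigma_\alpha\to c/b$. Convexity gives $\mathrm{KL}(p\|p_{r,d})\le o(1)+O(j^{-2}\cdot j)\to0$. The bound is therefore the supremum.

Along any maximizing sequence, (6) forces $(r,d)\to(r_\star,1/k)$, $\sigma_\alpha\to c/b$ and $\mathrm{KL}(p_j\|p_{r,d})\to0$. Pinsker's inequality gives $p_j\to p_\star$. By (5),
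$$\mathrm{KL}(p_j\|\phi)\to\mathrm{KL}(p_\star\|\phi)+\tfrac\alpha2(c^2/b^2-k^{-2}).$$
Bounded divergence from $\phi$ implies bounded second moments, so $V_N(p_j)\to V_N(p_\star)$. ∎

## C Proofs for finite-rollout TEA

### C.1 Common notation

Let $p$ be stationary, $U\sim p$ and $h=\log p$. Constants $C$ depend only on $(\alpha,\beta,\varepsilon)$ and may change between lines. We take $m$ large. Error terms are uniform over the stated ranges of $u$, and derivative identities hold almost everywhere. Put $T=m^{1/5}$. By (3) and (4),
$$c\to\infty,\qquad c^2=o(T),\qquad T=o(t),\qquad t=o(\sqrt m).$$

Set $R_1=u$, and order the other rewards as $Y_1\ge\dots\ge Y_{m-1}$. Define $\rho=Y_{q-1}$, $\rho'=Y_q$ and
$$M=\frac1{q-1}\sum_{i<q}Y_i,\qquad D=\frac1q\sum_{i<q}(Y_i-M)^2,\qquad W=\frac1{m-1}\sum_i|Y_i|,\qquad \mu=\mathbb EM.$$
Then $|\rho|+|\rho'|+|M|\le CW$.

If $u>\rho$, then $\hat r=\rho$ and $\hat\mu=M+(u-M)/q$. The unclipped tail variance is then $D+\gamma(u-M)^2$, where $\gamma=(q-1)/q^2$. For all $u$, put
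$$K(u)=\frac{c/b}{\max\{D+\gamma(u-M)^2,\varepsilon^2\}^{1/2}},\qquad K_0=\frac{c/b}{\max\{D,\varepsilon^2\}^{1/2}},$$
with means $\kappa(u)$ and $\kappa_0$. The definitions give $K(u)\le K_0\le Cc$ and
$$K_0-K(u)\le C\min\Big\{\frac{c|u-M|}{\sqrt m},\ \frac{K_0(u-M)^2}{m}\Big\}.\tag{7}$$
They also give
$$\frac{A_1^{\rm raw}}\beta=(u-\rho)_+\Big[\frac1b+\frac{K(u)}2(u+\rho-2M)-\frac{K(u)(u-M)}q\Big].\tag{8}$$

For the raw rule, let $g(u)$ denote (8) and let $e=0$. For the stabilized rule, let $g(u)$ be the positive part of (8), and let $e(u)=-\mathbb E\bar A/\beta$ with $\bar A=m^{-1}\sum_j(A_j^{\rm raw})_+$. Equation (1) becomes
$$h(u)=-u^2/2+\mathbb Eg(u)+e(u)+\text{const}.\tag{9}$$
The last term in the bracket of (8) is $O(c/\sqrt m)$. Consequently $|g(u)|\le Cc(1+|u|+W)^2$ for all $u$, and
$$|g(u)-K(u)u^2/2|\le Cc(1+W)(u+W)\qquad(u\ge0).\tag{10}$$

Call index $j$ *active* if $R_j>\hat r$ (raw rule) or if $A_j^{\rm raw}>0$ (stabilized rule). Let $I(u)$ be the indicator that index 1 is active. Finally, let $w(u)=\mathbb P(\rho'<u<\rho)$. Exchangeability gives $\int pw=1/m$, and $\int w=\mathbb E(\rho-\rho')\le C\,\mathbb EW$.

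### C.2 A priori bounds

**Lemma 2.** *We have $\mathbb EU^2\le Cc^2$, $\sup p\le Cc$ and $\mathbb EU\ge-o(1)$. There is a function $\xi$ with $-Ccw\le\xi\le Cw$ such that $e'=\xi+O(c/\sqrt m)$ on $\mathbb R$ and*
$$h'(u)=-u+\mathbb E\big[I(u)\big(b^{-1}+K_0(u-\mu)\big)\big]+\xi(u)+o(1)\qquad(|u|\le T).\tag{11}$$

*Proof.* Put $z_j=(R_j-\hat\mu)/\hat\sigma$ on the top $q$ indices and $z_j=0$ elsewhere. Put $\zeta=(\hat\mu-\hat r)/\hat\sigma$. Then $\sum z_j=0$, $\sum z_j^2\le q$ and $0\le\zeta\le\sqrt q$.

For $R_j>\hat r$, the partial derivatives of $\alpha A_j^{\rm raw}$ in $R_j,\hat r,\hat\mu,\hat\sigma$ are respectively
$$1+cz_j,\qquad c\zeta-1,\qquad -c(z_j+\zeta),\qquad -\tfrac c2(z_j^2-\zeta^2).$$
For $u>\rho'$ we have $\partial_u\hat\mu=1/q$ and $\partial_u\hat\sigma=\chi z_1/q$, where $\chi$ indicates that $\hat\sigma$ is not clipped. Hence
$$b\,g'(u)=I(u)\Big[1+cz_1-\frac{c(z_1+\zeta)}q-\frac{\chi cz_1(z_1^2-\zeta^2)}{2q}\Big].$$
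The last two terms are $O(c(1+|z_1|))$. Since $|z_1|\le\sqrt q$ and $\hat\sigma\ge\varepsilon$, they are also $O(c(1+|u|+W)^2/\sqrt m)$.

For the stabilized rule, an active index has $z_j>\zeta-2/c$, so $\zeta\le1+|z_j|$ when $c\ge2$. Summing the partial derivatives over active indices gives
$$\partial_u\bar A=\frac{\mathbb 1\{\rho'<u<\rho\}}{\alpha m}\sum_{j\text{ active}}(c\zeta-1)+O\Big(\frac{c(1+|z_1|)}m\Big).$$
The sum lies between $-q$ and $2cq$. This proves the claim about $e'$. It also shows that, for both rules,
$$|\partial_uA_1|\le C_\alpha c(1+|z_1|)\le2C_\alpha c\sqrt m.\tag{12}$$

Thus $a_p$ is Lipschitz, and integration by parts in (1) gives
$$\mathbb EU=\mathbb Ea_p'(U)/\beta,\qquad \mathbb EU^2=1+\mathbb E[Ua_p'(U)]/\beta.\tag{13}$$
When $R_1\sim p$, exchangeability gives $\mathbb Ez_1^2\le1$, so $\mathbb Ea_p'(U)^2\le Cc^2$. Cauchy–Schwarz in (13) yields $\mathbb EU^2\le Cc^2$. It follows that $\sup p\le\int|p'|=\mathbb E|h'(U)|\le Cc$.

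The active indices form an upper segment of the top $q$, so $\sum_{j\text{ active}}z_j\ge0$. By exchangeability, $\mathbb E[I(U)(1+cz_1)]\ge0$. The first identity in (13) now gives $\mathbb EU\ge-Cc^3/\sqrt m=-o(1)$.

Each of $M$ and $W$ is $C/m$-Lipschitz in each sample. The Efron–Stein inequality gives
$$\operatorname{Var}M+\operatorname{Var}W\le Cc^2/m.\tag{14}$$
For $u>\rho$, (7) gives
$$cz_1/b=K_0(u-\mu)+O\big(c|M-\mu|+c(1+|u|+W)^2/\sqrt m\big).$$
For $|u|\le T$, all the errors above have expectation $O(cT^2/\sqrt m)=o(1)$. This proves (11). ∎

The next lemma shows that the curvature of the tilt cannot appreciably exceed that of the Gaussian.

**Lemma 3.** *For $u\ge c$,*
$$h(u)=\tfrac12(\kappa(u)-1)u^2+O(c^2u).\tag{15}$$
*Moreover, $\kappa_0\le1+o(1/T)$, and there is a constant $C_1$ such that $h(u)\le-u$ for $u\ge C_1\sqrt m$.*

*Proof.* By Lemma 2 and Chebyshev's inequality, some $u_1$ with $|u_1|\le Cc$ satisfies $1/(Cc)\le p(u_1)\le Cc$. Compare (9) at $u$ and at $u_1$. We have $|\mathbb Eg(u_1)|\le Cc^3$, $|e'|\le Cc$ and $\mathbb EW^2\le Cc^2$, so (10) gives (15). Since $p\le Cc$, it follows that
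$$\kappa(u)\le1+Cc^2/u\qquad(u\ge c).\tag{16}$$
By (7), $\kappa(u)\ge\kappa_0(1-Cu^2/m)-Cc^3/m$. Taking $u=(mc^2)^{1/3}$ gives $\kappa_0\le1+Cc^{4/3}m^{-1/3}=1+o(1/T)$.

Now let $u\ge C_1\sqrt m$, with $C_1\ge1$ large. With probability at least $1/2$, both $D\le Cc^2$ and $|M|\le Cc$. On this event there is no clipping at $u/2$ or at $u$, and
$$K(u/2)-K(u)\ge\frac{c\,u^2/m}{C(c^2+u^2/m)^{3/2}}\ge\frac{\sqrt m}{Cc^2u}.$$
The last inequality uses that $y^3/(c^2+y^2)^{3/2}$ increases in $y=u/\sqrt m\ge1$.

The difference $K(u/2)-K(u)$ can be negative only if $M>3u/4$. That event contributes at least $-Cc^3/u^2$ to its mean. Combining (15) with (16) at $u/2$ gives
$$h(u)\le Cc^2u-\frac{u\sqrt m}{Cc^2}\le-u,$$
because $c^4=o(\sqrt m)$. ∎

Although the second moment will diverge, the first moment stays bounded.

**Lemma 4.** $|\mu|+\mathbb E|U|\le C$.

*Proof.* We have $|\mu|\le Cc\le T$. By (11) and Lemma 3, there is a constant $C_2>0$ with
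$$h'(u)\le-u+C+\kappa_0(u-\mu)_+\le C_2-\min\{u,\mu\}\qquad(|u|\le T).\tag{17}$$
Suppose $\mu\ge C_2+1$. Then $p(u)e^u$ is nonincreasing on $[C_2+1,T]$, so $\mathbb E[U_+;U\le T]\le C_2+2$. Also $\mathbb E[U;U>T]\le Cc^2/T=o(1)$. Since $\mu\le C\,\mathbb EU_+$, we obtain $\mu\le C$. This bound is trivial if $\mu<C_2+1$. Hence $-o(1)\le\mathbb EU\le\mu\le C$.

Let $\bar Y$ be the mean of the $Y_i$. The partial sums $\sum_{i\le j}(Y_i-\bar Y)$ are concave in $j$ and vanish at $j=0$ and $j=m-1$. Their maximum, $\frac12\sum|Y_i-\bar Y|$, is therefore at most $C$ times their value at $j=q-1$. This gives $W\le|\bar Y|+C(M-\bar Y)$. Taking expectations, with $\operatorname{Var}\bar Y\le Cc^2/m$, bounds $\mathbb E|U|=\mathbb EW$. ∎

### C.3 The tilt is critical

**Lemma 5.** *We have $\mathbb EU_+^2\sim\alpha c^2/b^2$ and $\mathbb E|K_0-1|\to0$, and*
$$\kappa_0-\kappa(u)=(1+o(1))\,ku^2/t^3\qquad(T\le u\le C_1\sqrt m).\tag{18}$$
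*Moreover, $W$ and $K_0$ are bounded by a constant outside an event $B$ with $\mathbb E[(1+W)^2;B]=o(c^{-3})$.*

*Proof.* Let $S=q^{-1}\sum_i(Y_i)_+^2$ and $s^2=\mathbb ES\le Cc^2$. Whatever the sign of $\rho$, the sums $\sum_{i<q}Y_i^2$ and $\sum_i(Y_i)_+^2$ differ by at most $m\rho^2$. Hence $|D-S|\le CW^2$, and $\mathbb EW^2\le C$ by Lemma 4 and (14).

Jensen's inequality gives $\kappa_0\ge(c/b)(\mathbb ED+\varepsilon^2)^{-1/2}$. With Lemma 3, this yields $s\asymp c$. Lemma 3 also gives
$$\mathbb EU_+^4\le C_1^2m\,\mathbb EU^2+o(1)\le Cmc^2.$$
Therefore $\operatorname{Var}S\le Cc^2=o(s^4)$, and $D/s^2\to1$ in probability.

For $n$ i.i.d. nonnegative variables $X_i$, the probability that their sum is at most half its mean is at most $\exp(-n(\mathbb EX_1)^2/(8\,\mathbb EX_1^2))$ [13]. Thus $\mathbb P(S\le s^2/2)\le e^{-c^2/C}$. Set
$$B=\{W>\mathbb EW+1\}\cup\{S\le s^2/2\}.$$
By (14),
$$\mathbb E[(1+W)^2;B]\le C\,\mathbb P(B)+2\operatorname{Var}W\le Ce^{-c^2/C}+Cc^2/m=o(c^{-3}).$$
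Outside $B$ we have $W\le C$ and $D\ge s^2/3$. There is then no clipping, and $K_0\le C$. Bounded convergence outside $B$, with $K_0\le Cc$ on $B$, gives $\mathbb E|K_0-c/(bs)|\to0$.

Suppose $\kappa_0\le1-\eta$ along a subsequence, for some $\eta>0$. Then (17) gives $h'(u)\le C-\eta u$ on $[0,T]$, and (15) gives $h(u)\le-\eta u^2/4$ for $u\ge T$. These imply $\mathbb EU_+^2=O(1)$, contradicting $s\asymp c$. Hence $\kappa_0\to1$ and $s\sim c/b$, which proves the first two claims.

Finally, let $T\le u\le C_1\sqrt m$. Outside $B$, we have $(u-M)^2=(1+o(1))u^2$ and $\gamma u^2/D=O(c^{-2})$. Therefore
$$K_0-K(u)=(1+o(1))\,\frac cb\cdot\frac{u^2}{2qD^{3/2}}.$$
Its expectation over $B^c$ is $(1+o(1))\,b^2u^2/(2\alpha mc^2)=(1+o(1))\,ku^2/t^3$. By (7), the event $B$ contributes $o(u^2/(mc^2))$. ∎

### C.4 Identification of the bulk

**Lemma 6.** *We have $p\to p_\star$ locally uniformly, $\mu\to k+1/b$, and $p(u)\le Ce^{-ku/2}$ on $[0,T]$.*

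*Proof.* **Compactness.** Write $p'=pf+p\xi$. By (11), $|f(u)|\le C(1+|u|)$ on $[-T,T]$, while $\int p|\xi|\le Cc/m\to0$. Variation of constants gives, locally uniformly,
$$p(u)=(p(0)+o(1))\exp\int_0^uf.$$
Lemma 4 makes the densities tight, so $p(0)$ is bounded above and away from zero. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence on which $p$ converges locally uniformly to a positive probability density $p_\infty$. We may also assume $\mu\to k'+1/b$ for some real $k'$. It suffices to identify these limits.

**Form of the limit.** Let $r$ be the upper $\alpha$-quantile of $p_\infty$. In probability, $\rho\to r$, $M\to k'+1/b$, and $K(u)\to1$ for fixed $u$. Put $r'=r$ for the raw rule and $r'=\max\{r,2k'-r\}$ for the stabilized rule. By (8), $I(u)\to\mathbb 1\{u>r'\}$ in probability for $u\ne r'$.

By (11) and Lemma 5, the derivative of $\log p_\infty$ equals $-u$ below $r'$ and $-k'$ above $r'$. Integrability forces $k'>0$.

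For $C\le u\le T$ with $C$ large, $w(u)\le\mathbb P(\rho>r+1)=o(1)$. Then (11) and Lemma 3 give $h'(u)\le-k'+o(1)$. Thus $p(u)\le Ce^{-k'u/2}$ on $[0,T]$. Together with $\mathbb E[U;U>T]\to0$, this gives $\mathbb E(U-r)_+\to\int(u-r)_+p_\infty$.

The function $v\mapsto v+(q-1)^{-1}\sum_i(Y_i-v)_+$ is $C$-Lipschitz and equals $M$ at $v=\rho$. At $v=r$, it has variance $O(c^2/m)$ and mean tending to $\mu_\alpha(p_\infty)$. Hence
$$\mu_\alpha(p_\infty)=k'+1/b.\tag{19}$$
If $r'=r$, the condition that the tail has mass $\alpha$ reads $k'=\ell(r)$, and (19) reads $r+1/k'=k'+1/b$. By (2), $k'=k$ and $p_\infty=p_\star$.

**Excluding $r'>r$.** This case arises only for the stabilized rule, so $b\le r_0$. Here $k'>r$, and the tail of $p_\infty$ is proportional to $\max\{\phi(u),\phi(r)e^{-k'(u-r)}\}$. The mass condition gives $k'\ge\ell(r)$. Therefore $k'\ge\max\{r,\ell(r)\}\ge r_0\ge b$.

The tail law is a mixture of two laws. One is a shifted exponential with mean $r+1/k'$. The other has density proportional to
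$$e^{-k'u}\big(e^{(u-r)(r'-u)/2}-1\big)\qquad\text{on }[r,r'].$$
This is a decreasing function times a function symmetric about $k'$, so its mean is at most $k'$. Both means are smaller than $k'+1/b$, contradicting (19). ∎

### C.5 Proof of Theorem 2

Existence follows from Lemma 1 and (12). Part 1 follows from Lemma 6 and Scheffé's lemma.

**The quartic profile.** Let $T\le u\le C_1\sqrt m$. Outside $B$, index 1 is active and (8) gives
$$g(u)=K(u)u^2/2+(1/b-K(u)M)u+O(1).$$
Lemma 5 gives $\mathbb E|K(u)-1|\to0$ uniformly on this range. By Lemma 6 and (14), $\mathbb E[K(u)M;B^c]\to k+1/b$. Using (10) on $B$, we obtain
$$\mathbb Eg(u)=\kappa(u)u^2/2-(k+o(1))u.$$

The other terms in (9) are $o(u)$. Indeed, $h(0)=O(1)$, $|\mathbb Eg(0)|\le Cc$, and $|e(u)-e(0)|\le Cc\int w+o(u)\le Cc+o(u)$. Put $y=u/t$ and $\tau=(\kappa_0-1)t/(2k)$. Inserting (18) gives
$$\frac{h(u)}{ku}=\tau y-(1+o(1))\frac{y^3}2-1+o(1)\qquad(T\le u\le C_1\sqrt m).\tag{20}$$

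**Tangency.** We claim that $\tau\to3/2$. If $\tau\ge3/2+\eta$ along a subsequence, then $h(t)\ge k\eta t/2$. This contradicts $p\le Cc$.

Suppose instead that $\tau\le3/2-\eta$ along a subsequence. Since
$$\max_{y\ge0}\,(\tau y-y^3/2)=(2\tau_+/3)^{3/2},$$
the right side of (20) is bounded above by a negative constant. With Lemmas 3 and 6, this gives a uniform exponential bound on $p$ over $[0,\infty)$. That contradicts $\mathbb EU_+^2\to\infty$, and the claim follows.

**The spike.** We have $\frac32y-\frac12y^3-1=-\frac12(y-1)^2(y+2)$, so (20) gives the profile in part 2. With Lemmas 3 and 6, it also shows that for each $\eta\in(0,1)$ there is $\eta'>0$ with
$$p(u)\le Ce^{-\eta'u}\qquad(u\ge0,\ |u/t-1|>\eta).\tag{21}$$
By Lemma 5,
$$\mathbb E[U^2;\,|U/t-1|\le\eta]\sim\alpha c^2/b^2=\omega t^2.$$
The mass of this window thus lies between $(1+\eta)^{-2}\omega$ and $(1-\eta)^{-2}\omega$, up to factors $1+o(1)$. By (21), the masses for two fixed values of $\eta$ differ by $e^{-\Omega(t)}=o(\omega)$. Letting one of them tend to zero proves part 2.

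**Values.** Since $\mathbb E|U|\le C$,
$$V_n(p)=\int_0^\infty\big(1-\mathbb P(U\le v)^n\big)\,dv+O(1).$$
On $[\eta t,(1-\eta)t]$, we have $\mathbb P(U>v)\sim\omega\to0$. The integrand there is $1-e^{-n\omega}+o(1)$. By (21), the integral beyond $(1+\eta)t$ is $O(ne^{-\eta't})=o(1)$ when $\log n=o(t)$. The remaining intervals have total length $3\eta t$. Letting $\eta\to0$ proves part 3.

For $n=N\ge m$, we have $N\omega\ge t/(2k)\to\infty$ and $\log N=o(t)$. Hence $V_N(p)\sim t$. Finally,
$$0\le\mathrm{KL}(p\|\phi)\le\log\sup p+\tfrac12\mathbb EU^2+\tfrac12\log2\pi,\tag{22}$$
and the right side is $O(c^2)=o(t)$. Substituting $c^2\sim2\delta_\alpha^{-1}\log N$ in (4) proves part 4. ∎

## D Proof of Theorem 3

**The minorant.** Let $\psi(v)=\sum_j\lambda_jv^j$, so that $\psi(1)=1$. Newton's interpolation formula gives, for $v\in[0,1]$,
$$\psi(v)=v^{m-\nu}\sum_{i=0}^\nu\binom{N-m+\nu}i(v-1)^i\ \ge\ v^N.$$
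The inequality holds because the sum is the Taylor polynomial of $v^{N-m+\nu}$ at $1$, whose remainder is nonpositive for even $\nu$. If $F$ is the reward distribution function, then $V_N-L_\nu=\int(\psi(F)-F^N)\ge0$.

**Reduction to a second moment.** The advantage is Lipschitz, with $a_p'(u)=\psi'(F(u))$. A stationary density therefore satisfies
$$p'(u)=\big(-u+\psi'(F(u))/\beta\big)p(u).\tag{23}$$
As in (13), $\mathbb EU^2=1+L_\nu(p)/\beta$. Let $\Lambda=\max_{[0,1]}|\psi'|$. Then $\|U\|_2\le1+\Lambda/\beta$, and $\sup p\le\int|p'|\le1+2\Lambda/\beta$. The minorant and (22) give
$$J(p)\ge\tfrac\beta2\,\mathbb EU^2-\beta\log(1+2\Lambda/\beta)-2\beta.\tag{24}$$
Here $\Lambda=m$ if $\nu=0$, and $\Lambda\le C_\nu N^{\nu+1}$ in general.

**Bounding the second moment.** Let $Q(s)=F^{-1}(1-s)$. Integrating (23) from $Q(s)$ to infinity yields
$$\int_0^sQ=\frac{1-\psi(1-s)}\beta+p(Q(s))\ge\frac{1-\psi(1-s)}\beta.$$
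Let $G$ be nonincreasing and Lipschitz on $[0,1]$, with $G(1)=0$. Cauchy–Schwarz and integration by parts give
$$\|U\|_2\|G\|_2\ge\int_0^1QG\ge\frac1\beta\int_0^1\big(1-\psi(1-s)\big)\big(-G'(s)\big)\,ds.\tag{25}$$

For $\nu=0$, take $G(s)=m(1-s)^{m-1}$. The right side of (25) equals $\|G\|_2^2/\beta$, so $\mathbb EU^2\ge m^2/((2m-1)\beta^2)$. Now (24) gives the first bound.

For $\nu\ge2$, let $\Gamma=(P_{\nu-1})_+$ on $[0,\infty)$. Since $P_{\nu-1}'=-P_{\nu-2}\le-e^{-x}$ and $P_{\nu-1}\to-\infty$, the function $\Gamma$ is nonincreasing with compact support. Take $G(s)=\Gamma(Ns)$, so that $\|G\|_2^2=\theta_\nu/(2N)$ for large $N$.

When $N/m\to\infty$, we have $\psi(1-x/N)\to P_\nu(x)$ locally uniformly. The right side of (25) therefore tends to
$$\frac1\beta\int_0^\infty(1-P_\nu)(-\Gamma')=\frac1\beta\int_0^\infty\Gamma^2=\frac{\theta_\nu}{2\beta}.$$
Thus $\mathbb EU^2\ge(\theta_\nu-o(1))N/(2\beta^2)$, and (24) gives the second bound.

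**The optimum.** We have $\theta_2=2\int_0^1(1-x)^2dx=2/3$. Since $(P_{\nu-1})_+\le e^{-x}$ and $P_{\nu-1}\to e^{-x}$ pointwise, dominated convergence gives $\theta_\nu\to1$. Taking $m=\nu+1$ with $\nu$ arbitrarily large shows that $\sup_pJ\ge(1-o(1))N/(4\beta)$.

Conversely, let $p$ be any density of finite divergence and put $x=\|U\|_2$. Cauchy–Schwarz gives $V_N(p)\le xN/\sqrt{2N-1}$. The Gaussian maximizes entropy at a given second moment, so
$$\mathrm{KL}(p\|\phi)\ge\tfrac12(x^2-1)-\log x\ge\tfrac12(x-1)^2.$$
Maximizing over $x$ yields
$$J(p)\le\frac{N}{\sqrt{2N-1}}+\frac{N^2}{2\beta(2N-1)}=(1+o(1))\frac N{4\beta}.\qquad∎$$
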